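# The Bayesian Risk Regret of Risk-Averse Posterior Sampling in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the Bayesian risk regret guarantee of Wang and Zhou (2025) extends beyond bandits. Their algorithm plans with the empirical Conditional Value at Risk (CVaR) of $n$ posterior samples. They obtain a square-root bound for contextual bandits and leave Markov decision processes open. We prove that the Bayesian risk regret can be linear for every sample size, and we determine its worst-case slope. For a fixed risk level of at least $1/2$ and a fixed discount factor, the slope is $\Theta(\sqrt S/n)$ when the number of states $S$ lies between a constant and $n$. When the prior is independent across states, the regret is always sublinear, but it can remain linear for $e^{\Omega(S)}$ episodes. Finally, we show that replacing the empirical CVaR by a suitable order statistic removes both failures.

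## 1. Introduction

An agent that learns from limited data must act while its model is still uncertain. The Bayesian Risk Markov Decision Process (BRMDP) handles this uncertainty by applying a risk measure, taken over the posterior, inside every Bellman backup. Wang and Zhou (2025) turned this model into an online algorithm, Bayesian risk-averse posterior sampling (BRPS). In each episode, BRPS draws $n$ models from the posterior and solves the BRMDP of their empirical distribution. Its Bayesian risk regret (BR-Regret) is the cumulative loss against the optimal policy of the exact BRMDP.

For contextual bandits, Wang and Zhou bound the BR-Regret by $O(\sqrt T\ln T)$. Their proof uses the fact that a sampled CVaR is, on average, at least the exact CVaR. For the reinforcement learning (RL) algorithm, BRPS-RL, they explain that nesting blocks this comparison. They analyze the conventional regret of a bonus-based algorithm instead (their Section 6.2). This leaves open whether the bandit guarantee holds for BRPS-RL.

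We show that it does not, and we identify what holds in its place. Our contributions are the following.

1. For every sample size, we construct a model in which BRPS-RL has linear BR-Regret with probability one. We also prove an upper bound on the slope that holds for every model and prior. The two bounds match in the number of states and the sample size. Up to a logarithm, they also match in the risk level.
2. For priors that are independent across states, including the usual Dirichlet prior, we prove that the BR-Regret is sublinear. We also construct independent priors under which it stays linear for exponentially many episodes.
3. We give a one-line modification whose BR-Regret is sublinear under every prior. In episodic models, it is $\tilde O(\sqrt T)$ with polynomial dependence on the numbers of states and actions.

### Related Work

BRMDPs were developed by Lin, Ren and Zhou (2022) and Wang and Zhou (2023). The closest work after Wang and Zhou (2025) is Song, Wang and Zhou (2026). They obtain $\tilde O(\sqrt T)$ regret, against both the true and a robust benchmark, for an adaptive quantile algorithm with independent Dirichlet priors. They also bound from below the robustness cost of meeting a conventional regret budget. Neither result determines the BR-Regret of BRPS-RL.

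Risk-neutral posterior sampling has polynomial Bayesian regret in episodic problems under any prior (Osband, Russo and Van Roy, 2013). Its conventional regret can be large under approximate inference (Phan, Abbasi-Yadkori and Domke, 2019) or misspecification (Hamidi and Bayati, 2020). From Hamidi and Bayati we borrow the device of placing an average of independent biased blocks next to an uninformative action. In our examples the posterior is exact, and the bias comes from nesting.

Our upper bounds use the independent-copy argument of Abeille and Lazaric (2017) and Russo (2019). The modified algorithm follows the idea of optimistic posterior sampling (Agrawal and Jia, 2017; Tiapkin et al., 2022). We also use the discrepancy theorem of Spencer (1985), the rounding and volume arguments of Lovász, Spencer and Vesztergombi (1986), and an inequality of Feige (2006).

## 2. Bayesian Risk-Averse Formulation

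A *model* consists of $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, an initial state $s_0$, and transition kernels $P^\theta$ with a prior on $\theta\in\Theta$. The true parameter is $\theta^c$. For risk level $\alpha$ and sample size $n$, write

$$\beta=1-\alpha,\qquad k=n\beta,\qquad H=\frac1{1-\gamma}.$$

Throughout, $\alpha\in[1/2,1)$, as in the bandit BR-Regret theorem of Wang and Zhou, and $k\ge1$. Their choice $n=\lceil1/\beta\rceil$ gives $k<3/2$.

For a distribution $\mu$ on $\Theta$, the left-tail CVaR is

$$\operatorname{CVaR}^\mu(Z)=\max_{\zeta}\left\{\zeta-\beta^{-1}\mathbb E_\mu(\zeta-Z)^+\right\}.\tag{1}$$

The Bayesian risk value of a deterministic stationary policy $\pi$ is the unique solution of

$$V^{\mu,\pi}(s)=r(s,\pi(s))+\gamma\operatorname{CVaR}^\mu\left(P^\theta_{s,\pi(s)}V^{\mu,\pi}\right).$$

Some such policy attains the optimal value $V^{\mu,*}$ at all states.

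**Algorithm (BRPS-RL).** Let $\psi^1$ be the prior. In episode $t=1,2,\ldots$:

1. Draw $\theta_1,\ldots,\theta_n$ independently from the posterior $\psi^t$, and let $\widehat\psi^t$ be their empirical distribution.
2. Compute an optimal policy $\pi_t$ for $\widehat\psi^t$, breaking ties by a fixed rule.
3. Follow $\pi_t$ for $L$ steps from the current state, visiting $s_{t,1},\ldots,s_{t,L}$, and update the posterior.

Let $\Delta_{t,\ell}=V^{\psi^t,*}(s_{t,\ell})-V^{\psi^t,\pi_t}(s_{t,\ell})\ge0$. The BR-Regret and its long-run slope are

$$\text{BR-Regret}(T)=\mathbb E\sum_{t=1}^T\sum_{\ell=1}^L\Delta_{t,\ell},\qquad \overline{\mathrm{BR}}=\limsup_{T\to\infty}\frac{\text{BR-Regret}(T)}{LT}.$$

Our lower bounds hold for each fixed $\theta^c$. In our upper bounds, $\theta^c$ is drawn from the prior. Exact planning under $\psi^t$ has zero BR-Regret, so any lower bound must restrict the algorithm.

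A *product prior* makes the transition laws of different states independent. Its posteriors have the same property, because the likelihood factorizes. A model is *episodic* if, under every parameter and policy, the chain started at $s_0$ is at $s_0$ after $L$ steps.

## 3. Lower Bounds for BRPS-RL

### 3.1 Shared Parameters

The formulation of Wang and Zhou allows one parameter to govern several states, as in their Frozen Lake experiment. We begin with this general case.

**Theorem 1 (Linear BR-Regret).** *For every $S\ge7/\beta$, there is a model with at most $S$ states, two actions and finite $\Theta$ such that, for all $\theta^c$, $L$, $t$ and $\ell$, with probability one,*

$$\Delta_{t,\ell}\ge\frac{\gamma^3H}{3000}\cdot\frac{\sqrt{\min\{k,\beta S\}}}{k}.$$

With $n=\lceil1/\beta\rceil$ and fixed $\gamma$, BRPS-RL therefore loses a constant fraction of the value range at every step. In this model, $V^{\widehat\psi,*}(s_0)<V^{\psi,*}(s_0)$ for *every possible sample*. The comparison needed to extend the bandit proof is thus false, already with two layers of uncertain transitions.

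The example also shows that a BRMDP with a shared parameter need not be pessimistic. Its value at $s_0$ exceeds the optimal value of every MDP in the support of the prior.

**Proof Outline.** A two-step nested CVaR can penalize the total variation distance between the sampled and exact distributions of a function of $\theta$. We average such tests over the rows of a Hadamard matrix. We then choose a prior that no $n$-point empirical distribution matches on these tests. The algorithm always prefers a known alternative, so its posterior never changes. The complete proof is in Appendix A.2. ∎

### 3.2 Product Priors

Independence rules out a permanent failure, as Section 4 shows. It still permits a very long one.

**Theorem 2 (Exponential Learning Time).** *There is an absolute constant $c>0$ with the following property. For every $S\ge10$, there is a model with at most $S$ states, two actions and a product prior such that, for all $\theta^c$, $L$ and $T$,*

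$$\text{BR-Regret}(T)\ge c\,\gamma^4H\sigma L\min\{T,e^{cS}\}.$$

*This holds in each of the following cases:*

- *(a) $n$ is arbitrary and $\sigma=k^{-1/2}$.*
- *(b) $n=1/\beta\ge5$ and $\sigma=4/n$. In this case, every uncertain state has two known successors and a uniform prior on its transition probability.*

Case (b) covers the risk levels $0.8$, $0.9$ and $0.99$ used in the experiments of Wang and Zhou. Unlike in Theorem 1, the action that the algorithm avoids here is also better in the true environment, on average over the prior.

Tuning $n$ to the horizon helps only at a high cost. Fix $\alpha,\gamma,L$ and take $S$ of order $\ln T$ in case (a). A bound of the form $\operatorname{poly}(S)\sqrt T$ then requires $T/\operatorname{polylog}(T)$ samples per episode.

**Proof Outline.** A sampled CVaR backup favors whichever successor happens to have the lower estimate. This effect can outweigh the upward bias of the estimates themselves. Averaging order $S$ independent copies makes an estimate near the exact value exponentially unlikely. The complete proof is in Appendix A.3. ∎

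## 4. Regret Analysis

We now show how close these examples are to the worst case. Let $\lambda=\ln(2S)$ and

$$R(T)=8LH^2\gamma^{-L}\sqrt{SALT\,\bigl(L+1+\ln(LT)\bigr)\bigl(S+\ln(8nSALT)\bigr)}.$$

The factor $\gamma^{-L}$ is at most $e/\gamma$ when $L\le H$.

**Theorem 3 (Upper Bounds).** *Let $\theta^c$ be drawn from the prior.*

1. *For an absolute constant $C$ and every model,*
$$\overline{\mathrm{BR}}\le\frac{CH^2}{k}\min\left\{\sqrt S,\ \sqrt{\lambda\min\{k,\beta S\}}+\lambda\right\}.$$
2. *Under a product prior, $\overline{\mathrm{BR}}=0$. If the model is also episodic, then $\text{BR-Regret}(T)\le26^SR(T)$.*
3. *Suppose $k\ge3\lambda$, and replace the empirical CVaR in each sampled backup by the $\lceil2k\rceil$-th smallest of the $n$ values. Then $\overline{\mathrm{BR}}=0$ for every model, with the CVaR benchmark unchanged. If the model is episodic, then $\text{BR-Regret}(T)\le2R(T)$.*

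Combining Theorem 1 with the first part gives the exact order of the slope.

**Corollary 4.** *Fix $\alpha$ and $\gamma$. For $7/\beta\le S\le n$ and every $L$, the supremum of $\overline{\mathrm{BR}}$ over models with at most $S$ states is*

$$\Theta\left(\sqrt S/n\right).$$

*If only $\gamma$ is fixed, then for all $S\ge7/\beta$ it equals $\sqrt{\min\{k,\beta S\}}/k$ within a factor $O(\ln S)$.*

When $n\gg S$, this slope is much smaller than the Monte Carlo error $n^{-1/2}$. In the long run, BRPS-RL benefits from even its rare, unusually accurate samples. What remains is the error of approximating a posterior by $n$ equally weighted points.

The model of Theorem 2(a) is episodic when $L=4$. For this episode length and fixed $\alpha,\gamma,n,A$, Theorems 2 and 3 therefore also determine the learning time under product priors. In the worst episodic model, $e^{\Theta(S)}$ episodes are needed for the average BR-Regret to fall below a sufficiently small constant.

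**Proof Outline.** Suppose the sampled value is at least $V^{\psi,*}-\varepsilon$ with probability at least $p$. We prove that $\overline{\mathrm{BR}}\le\varepsilon$, however small $p$ is. In episodic models, the regret is at most $\varepsilon LT+R(T)/p$. The three parts then follow from rounding, Feige's inequality and a binomial tail bound, respectively. The complete proof is in Appendix A.4. ∎

## 5. Conclusion

The bandit BR-Regret guarantee for BRPS does not extend to RL at any fixed sample size. Shared parameters can cause a permanent loss of order $\sqrt S/n$ per step, and product priors can require exponentially many episodes. An order statistic of $O(\ln S/(1-\alpha))$ samples avoids both failures.

Our bounds on the slope differ by a factor of $H$, and we have not optimized the constants. For the uniform Dirichlet prior on *all* successor states, we prove sublinear BR-Regret but leave open whether the learning time is polynomial.

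## Appendix A. Technical Proofs

### A.1 A Common Construction

A *network* is a layered collection of states in which both actions have the same effect. Layer 1 consists of entry states, each layer leads to the next, and the last layer $J$ consists of the states *win* and *lose*. Define

$$v^\mu(\text{win})=1,\qquad v^\mu(\text{lose})=0,\qquad v^\mu(x)=\operatorname{CVaR}^\mu(P_x^\theta v^\mu).$$

Let $F(\mu)$ be the average of $v^\mu$ over the entry states. In Appendices A.1–A.3, $\psi$ denotes the prior.

**Lemma A.1.** *Let $0<\delta\le F(\psi)$ and $\kappa=\gamma^J/(1-\gamma^{J+1})\ge\gamma^JH/(J+1)$. Adding one state $s_0$ to the network gives a model with the following property. Suppose an episode starts at $s_0$ with posterior $\psi$, and $F(\widehat\psi)<F(\psi)-\delta$. Then each step of the episode has regret $\kappa\delta$, and the state and posterior remain unchanged.*

**Proof.** Both win and lose lead to $s_0$. Within the network, only win pays a reward, equal to 1. At $s_0$, the action *enter* pays 0 and moves to a uniformly chosen entry state. The action *stay* remains at $s_0$ and pays $(1-\gamma)\kappa(F(\psi)-\delta)\in[0,1]$.

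CVaR commutes with translations and positive scalings. Backward induction therefore gives

$$V^{\mu,\text{enter}}(s_0)=\gamma^J\left(F(\mu)+\gamma V^{\mu,\text{enter}}(s_0)\right),$$

so entering has value $\kappa F(\mu)$. Staying has value $\kappa(F(\psi)-\delta)$ under every $\mu$. Under the hypothesis, the algorithm strictly prefers to stay. This loses $\kappa\delta$ under $\psi$ and reveals nothing about $\theta^c$. ∎

### A.2 Proof of Theorem 1

**Lemma A.2.** *Let $h$ be a function on $\Theta$ whose level sets have masses $u_i^*=\psi(h=i)\in[\beta/9,\beta/2]$. Let state $x$ move to $y_{h(\theta)}$. Let $y_i$ move to lose with probability $\frac{\beta}{9u_i^*}\mathbf 1\{h(\theta)=i\}$, and to win otherwise. Then $v^\psi(x)=8/9$, and for every $\mu$,*

$$v^\mu(x)\le\frac89-\frac1{18}\sum_i|\mu(h=i)-u_i^*|.$$

**Proof.** Put $u_i=\mu(h=i)$, $\tau=\frac12\sum_i|u_i-u_i^*|$, and $f_i=1-\min\{u_i,\beta\}/u_i^*$. Then $v^\mu(y_i)=(8+f_i)/9$. Hence $v^\mu(x)=(8+\operatorname{CVaR}(f))/9$, where $f=f_i$ with probability $u_i$. If $\mu=\psi$, then $f=0$.

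We claim that $u_if_i\le u_i^*-u_i$. If $u_i\le\beta$, the left side minus the right side equals $-(u_i-u_i^*)^2/u_i^*$. If $u_i>\beta$, then $f_i\le-1$, which also proves the claim. Summing over all $i$, and then over those with $u_i>u_i^*$, gives

$$\mathbb Ef\le0,\qquad \mathbb E\min\{f,0\}\le-\tau.$$

Since $1/\beta\ge2$, the objective in (1) is at most

$$\mathbb E\min\{\zeta,f\}-\mathbb E(\zeta-f)^+.$$

For $\zeta\ge0$, the first expectation is at most 0 and the second is at least $\tau$. For $\zeta<0$, the first is at most $-\tau$. Thus $\operatorname{CVaR}(f)\le-\tau$. ∎

The next lemma is the volume argument of Lovász, Spencer and Vesztergombi.

**Lemma A.3.** *Let $Q\in\{\pm1\}^{d\times d}$ be a Hadamard matrix. There is $\xi\in[-\frac12,\frac12]^d$ such that $\|Q(w-\xi)\|_1>d^{3/2}/6$ for all $w\in\mathbb Z^d$.*

**Proof.** Since $|\det Q|=d^{d/2}$, the set $\{x:\|Qx\|_1\le d^{3/2}/6\}$ has volume

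$$\frac{(d^{3/2}/3)^d}{d!\,d^{d/2}}\le(e/3)^d<1.$$

Its integer translates therefore cannot cover a unit cube. ∎

**Proof of Theorem 1.** Let $d$ be the largest power of two not exceeding $\min\{k,\beta S/7\}$. Then $d\ge\min\{k,\beta S\}/14$. Take $Q$ and $\xi$ as in Lemma A.3, and let $B=\lceil2/\beta\rceil$, so that $2\le B\beta\le5/2$. Define

$$\Theta=[B]\times[d]\times\{\pm1\},\qquad \psi(b,i,z)=\frac1{2Bd}+\frac{z\xi_i}{6n}.$$

These masses sum to one. The first term lies in $[\frac\beta{5d},\frac\beta{4d}]$, and the second has absolute value at most $\frac\beta{12d}$. Each mass therefore lies in $[\frac\beta{9d},\frac\beta{3d}]$.

For $j\in[d]$, let $h_j(b,i,z)=(b,zQ_{ji})$. Each level set of $h_j$ has $d$ points, so Lemma A.2 applies. Form a network from one copy of that construction for each $h_j$, sharing win and lose. It has $J=3$. Including $s_0$, the number of states is $d(1+2B)+3\le7d/\beta\le S$.

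Let $\mu$ be any empirical distribution of $n$ points. For each $b$, the vector

$$w_b(i)=3n\bigl(\mu(b,i,1)-\mu(b,i,-1)\bigr)$$

has integer entries, and

$$(\mu-\psi)\bigl(h_j=(b,1)\bigr)-(\mu-\psi)\bigl(h_j=(b,-1)\bigr)=\frac{(Q(w_b-\xi))_j}{3n}.$$

Lemmas A.2 and A.3 now give

$$F(\psi)-F(\mu)\ge\frac1{54nd}\sum_{b=1}^B\|Q(w_b-\xi)\|_1\ge\frac{B\sqrt d}{324n}\ge\frac{\sqrt d}{162k}.$$

Apply Lemma A.1 with $\delta=\sqrt d/(200k)$. By induction, its hypothesis holds in every episode. Each step has regret at least $\gamma^3H\sqrt d/(800k)$. Since $800\sqrt{14}<3000$, the theorem follows. ∎

### A.3 Proof of Theorem 2

**Lemma A.4.** *In each case of Theorem 2, there is a network with a product prior, one entry state $x$, at most seven nonterminal states and $J\le4$, such that $v^\psi(x)\ge\sigma/8$ and $X=(v^{\widehat\psi}(x)-v^\psi(x))/\sigma$ satisfies*

$$\mathbb EX\le-\frac1{300},\qquad \mathbb Ee^{|X|}\le5.$$

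**Proof of (a).** The parameter consists of three independent bits. A fair bit determines whether $x$ moves to $y_1$ or $y_2$. For $i=1,2$, a bit with mean $q=\beta/16$ sends $y_i$ to lose when it equals one, and to win otherwise. Then $v^\psi(x)=v^\psi(y_i)=15/16$.

Let $N_i\sim\operatorname{Bin}(n,q)$ count the samples in which $y_i$ loses, and put $U_i=\min\{N_i,k\}$. Then $v^{\widehat\psi}(y_i)=1-U_i/k$.

Given $N_1,N_2$, the number $N'$ of samples sending $x$ to the worse successor is $\operatorname{Bin}(n,1/2)$, with ties resolved in favor of $y_1$. The empirical CVaR gives this successor weight $\Omega=\min\{N'/k,1\}$. Since $k\le n/2$,

$$\mathbb E[\Omega\mid N_1,N_2]\ge\mathbb E\min\{2N'/n,1\}=1-\mathbb E|N'/n-1/2|\ge3/4.$$

The last expectation equals $1/4$ for $n=2,3$, and is at most $1/(2\sqrt n)$ for $n\ge4$. Also,

$$k\bigl(1-v^{\widehat\psi}(x)\bigr)=\frac{U_1+U_2}2+\left(\Omega-\frac12\right)|U_1-U_2|.$$

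Substituting $U_i=N_i-(N_i-k)^+$ yields

$$-\sqrt k\,\mathbb EX\ge\frac14\mathbb E|N_1-N_2|-\frac32\mathbb E(N_1-k)^+.\tag{2}$$

The difference $N_1-N_2$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $w=2nq(1-q)\ge k/9$, and its fourth moment is at most $w+3w^2$. Hölder's inequality and $k\ge1$ give

$$\mathbb E|N_1-N_2|\ge\frac{w}{\sqrt{1+3w}}\ge\frac{k/9}{\sqrt{4k/3}}\ge\frac{3\sqrt k}{32}.$$

For integers $N\ge0$,

$$(N-k)^+\le\frac{N(N-1)}{2k},\qquad (N-k)^+\le\frac{(N-k/16)^2}{15k/4}.$$

Therefore $\mathbb E(N_1-k)^+\le\min\{k/512,1/60\}\le\sqrt k/128$. By (2), $\mathbb EX\le-3/256$.

Finally, $|X|\le\max_i|N_i-k/16|/\sqrt k$. The inequality $e^\eta\le1+\eta+\eta^2$ for $|\eta|\le1$ gives $\mathbb Ee^{\pm(N_i-k/16)/\sqrt k}\le e^{1/16}$. Hence $\mathbb Ee^{|X|}\le4e^{1/16}<5$.

**Proof of (b).** Take a complete binary tree with root $x$ and four leaves, each leading to win or lose. Give all seven transition probabilities independent uniform priors. Every state of the tree has $v^\psi=1/(2n)$.

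Here the empirical CVaR is the sample minimum. The estimate $Z_i$ at leaf $i$ is the minimum of $n$ uniform variables. Thus $nZ_i\le E_i:=-n\ln(1-Z_i)$, and the $E_i$ are independent standard exponentials.

Given successor estimates $a,b$, the estimate at an internal state has conditional mean

$$\min\{a,b\}+\frac{|a-b|}{n+1}\le g(a,b):=\frac{a+b}2-\frac{|a-b|}3.$$

The function $g$ is increasing, concave and positively homogeneous. Jensen's inequality, conditional on the leaves, gives

$$n\,\mathbb Ev^{\widehat\psi}(x)\le\mathbb Eg(G_1,G_2),\qquad G_1=g(E_1,E_2),\quad G_2=g(E_3,E_4).$$

By memorylessness, $G_1$ has the law of $E_1/2+E_2/6$, whose mean is $2/3$. Hence $G_1-G_2$ is a sum of independent Laplace variables with scales $a=1/2$ and $b=1/6$. Partial fractions of its characteristic function give

$$\mathbb E|G_1-G_2|=\frac{a^3-b^3}{a^2-b^2}=\frac{13}{24}.$$

It follows that $n\,\mathbb Ev^{\widehat\psi}(x)\le35/72$, so $\mathbb EX\le-1/288$. Moreover, $|X|\le\frac18+\frac14\sum_iE_i$, which gives $\mathbb Ee^{|X|}\le e^{1/8}(4/3)^4<5$. ∎

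**Proof of Theorem 2.** Use $M=\lfloor(S-3)/7\rfloor\ge S/20$ independent copies of the network, sharing win and lose. Put $a=1/600$ and apply Lemma A.1 with $\delta=a\sigma$. For $0<\eta\le1$,

$$\mathbb Ee^{\eta X}\le1+\eta\,\mathbb EX+\eta^2\mathbb Ee^{|X|}\le e^{-2a\eta+5\eta^2}.$$

Markov's inequality with $\eta=a/10$ gives

$$\mathbb P\bigl(F(\widehat\psi)\ge F(\psi)-\delta\bigr)\le q_0:=e^{-Ma^2/20}.$$

The algorithm therefore stays at $s_0$ through episode $t$ with probability at least $(1-q_0)^t$. Consequently,

$$\text{BR-Regret}(T)\ge\kappa\delta L\sum_{t=1}^T(1-q_0)^t\ge\kappa\delta L(1-q_0)(1-e^{-1})\min\{T,1/q_0\}.$$

Since $1-q_0\ge1-e^{-a^2/20}$ and $\kappa\ge\gamma^4H/5$, the theorem follows. ∎

### A.4 Proof of Theorem 3

Both sampled backups, the empirical CVaR and the order statistic, are monotone and commute with translations. Each lies between the smallest and largest sampled values. In particular, each defines a monotone contracting Bellman operator. Write $\widehat V^\pi$ and $\widehat V^*$ for its policy value and optimal value.

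Call the algorithm *$(\varepsilon,p)$-optimistic* if, for every posterior $\psi$ that can arise,

$$\mathbb P\bigl(\widehat V^*\ge V^{\psi,*}-\varepsilon\text{ at all states}\bigr)\ge p.$$

**Lemma A.5.** *If the algorithm is $(\varepsilon,p)$-optimistic with $p>0$, then $\overline{\mathrm{BR}}\le\varepsilon$. In an episodic model, $\text{BR-Regret}(T)\le\varepsilon LT+R(T)/p$.*

**Proof.** Fix $t\le T$. Draw a second sample $\tilde\theta_1,\ldots,\tilde\theta_n$ from $\psi^t$, which the algorithm does not use. Denote its policy values by $\widetilde V^\pi$ and its optimal policy by $\tilde\pi$. Given the history, $\theta^c$ and the $2n$ sampled parameters are independent with law $\psi^t$.

*Step 1: confidence widths.* Let $N_t(s,a)$ count the visits before episode $t$, and put $\omega_t=\max\{N_t,1\}^{-1/2}$. Let $\bar P$ be the empirical kernel, defined arbitrarily at unvisited pairs. Set

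$$D(\theta)=\max_{s,a}\frac{\operatorname{TV}(P^\theta_{s,a},\bar P_{s,a})}{\omega_t(s,a)},\qquad K=2^SSALT.$$

Apply Hoeffding's inequality with a union bound over pairs, visit counts and sets of successors. This gives $\mathbb P(D(\theta^c)>x)\le Ke^{-2x^2}$ for $x\ge1$. Integrating, $\mathbb Ee^{D(\theta^c)^2}\le e+K/e\le2K$. The same bound holds for each sampled parameter.

Let $\Lambda_t$ be the maximum of these $2n+1$ values of $D$ and of $-\operatorname{CVaR}^{\psi^t}(-D)$. The last quantity is a mean of $D$ under a measure whose density relative to $\psi^t$ is at most $1/\beta\le n$. Jensen's inequality therefore gives $\mathbb Ee^{\Lambda_t^2}\le8nK$, and so

$$\mathbb E\Lambda_t^2\le S+\ln(8nSALT).\tag{3}$$

Write $P=P^{\theta^c}$. For any $V\in[0,H]^S$, the exact backup and both sampled backups of $V$ at $(s,a)$ differ from $P_{s,a}V$ by at most

$$b(s,a)=H\min\{1,2\Lambda_t\omega_t(s,a)\}.$$

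Let $V^\pi$ be the true value, and let a subscript $\pi$ denote restriction to the actions of $\pi$. Subtracting Bellman equations shows that each of $V^{\psi^t,\pi}$, $\widehat V^\pi$ and $\widetilde V^\pi$ differs from $V^\pi$, at every state, by at most

$$W^\pi=\sum_{j\ge0}\gamma^jP_\pi^jb_\pi.$$

*Step 2: comparison with the second sample.* Let $\pi=\pi_t$ and $G=\widetilde V^{\tilde\pi}-V^\pi+W^\pi$. Since $\widehat V^{\tilde\pi}\le\widehat V^\pi$, Step 1 gives

$$G\le2W^\pi+2W^{\tilde\pi}.$$

Optimality of $\tilde\pi$ gives $\widetilde V^{\tilde\pi}\ge r_\pi+\gamma P_\pi\widetilde V^{\tilde\pi}-b_\pi$, so $G\ge\gamma P_\pi G$. Iterating shows that $G\ge0$ and $\mathbb EG(s_{t,\ell})\le\gamma^{1-\ell}\mathbb EG(s_{t,1})$.

On the event that $\widetilde V^{\tilde\pi}\ge V^{\psi^t,*}-\varepsilon$ at all states, we have $(\Delta_{t,\ell}-\varepsilon)^+\le G(s_{t,\ell})$. Given the history, this event has probability at least $p$ and is independent of $\Delta_{t,\ell}$. The two samples are exchangeable and $\Lambda_t$ is symmetric in them. Hence

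$$\mathbb E\Delta_{t,\ell}\le\varepsilon+\frac4{p\gamma^L}\,\mathbb EW^{\pi_t}(s_{t,1}).\tag{4}$$

*Step 3: episodic models.* The return to $s_0$ after $L$ steps gives

$$\mathbb EW^{\pi_t}(s_0)\le2H^2\,\mathbb E\sum_{\ell=1}^L\Lambda_t\,\omega_t(s_{t,\ell},\pi_t(s_{t,\ell})).$$

At the $j$-th visit to a pair, $N_t\ge j-L$. The sum of $\omega_t^2$ along the whole trajectory is therefore at most $SA(L+1+\ln(LT))$. Summing (4) and applying Cauchy–Schwarz with (3) proves the episodic bound.

*Step 4: general models.* Fix an integer $m\ge1$. In this step, constants in $O(\cdot)$ may depend on everything except $T$. Let $w_t(\pi)\le mL$ be the expected sum of $\omega_t^2$ over $mL$ steps of $\pi$ from $s_{t,1}$, given the history and $\theta^c$. Then

$$W^\pi(s_{t,1})\le H^2\gamma^{mL}+2H\Lambda_t\sqrt{mL\,w_t(\pi)}.\tag{5}$$

Let $U_t\le mL$ be the sum of $\omega_t^2$ along episodes $t,\ldots,t+m-1$. Each step belongs to at most $m$ such windows, and $N_t\ge j-mL$ at the $j$-th visit to a pair. Thus $\sum_{t\le T}U_t=O(\ln T)$.

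Let $\mathbb E_t^\circ$ refer to the process that agrees with the algorithm before episode $t$, but samples from $\psi^t$ in all of these $m$ episodes. Let $q_t(\pi)$ be the probability of selecting $\pi$ under $\psi^t$. In this process, all $m$ policies equal $\pi$ with conditional probability $q_t(\pi)^m$, independently of $\theta^c$. Hence $\mathbb E[q_t(\pi)^mw_t(\pi)]\le\mathbb E_t^\circ U_t$. Jensen's inequality gives

$$\mathbb Ew_t(\pi_t)=\sum_\pi\mathbb E[q_t(\pi)w_t(\pi)]\le A^SmL\,(\mathbb E_t^\circ U_t)^{1/m}.\tag{6}$$

Let $I_t$ be the mutual information between $\theta^c$ and the history before episode $t$. The transition counts are a sufficient statistic, so $I_t\le S^2A\ln(1+Lt)$. By the chain rule, the relative entropy of the actual process with respect to the modified one, through these episodes, is

$$n\sum_{j=0}^{m-1}\mathbb E\operatorname{KL}(\psi^{t+j}\Vert\psi^t)\le nm(I_{t+m}-I_t).$$

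Pinsker's inequality gives $\mathbb E_t^\circ U_t\le\mathbb EU_t+mL\sqrt{nm(I_{t+m}-I_t)}$. Averaging over $t$ and using (6), we obtain

$$\frac1T\sum_{t\le T}\mathbb Ew_t(\pi_t)=O\left((\ln T/T)^{1/(2m)}\right).$$

By (3) and Cauchy–Schwarz, the average expected value of the last term in (5), at $\pi=\pi_t$, tends to zero. Then (4) gives $\overline{\mathrm{BR}}\le\varepsilon+4H^2\gamma^{(m-1)L}/p$. Letting $m\to\infty$ completes the proof. ∎

We use two published results.

- **Rounding** (Spencer, 1985; Lovász, Spencer and Vesztergombi, 1986). There is an absolute constant $C_0$ such that, for all $M\in[-1,1]^{d\times d}$ and $f\in[0,1]^d$, some $z\in\{0,1\}^d$ satisfies $\|M(z-f)\|_\infty\le C_0\sqrt d$.
- **Feige's inequality** (2006). If the $X_i$ are independent and nonnegative with means at most 1, then $\mathbb P(\sum_iX_i<\sum_i\mathbb EX_i+1)\ge1/13$.

We also use a Chernoff bound. If $\Sigma$ is a sum of independent $[0,1]$-valued variables and $0<\eta\le1$, then

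$$\mathbb P\bigl(\Sigma>(1+\eta)\mathbb E\Sigma+\lambda/\eta\bigr)\le e^{-\lambda}=\frac1{2S}.\tag{7}$$

This follows from $\mathbb Ee^{\eta\Sigma}\le e^{(\eta+\eta^2)\mathbb E\Sigma}$.

**Proof of Theorem 3.** Fix a posterior $\psi$, with optimal value $V=V^{\psi,*}$ and optimal policy $\pi^*$. Put $Z_s(\theta)=P^\theta_{s,\pi^*(s)}V$. Let $\zeta_s$ be its lower $\beta$-quantile, which attains the maximum in (1), and define

$$Y_s=(\zeta_s-Z_s)^+/H\in[0,1].$$

Then $\psi(Y_s>0)\le\beta$. Consider the event

$$\sum_{i=1}^nY_s(\theta_i)\le n\,\mathbb EY_s+u\quad\text{for all }s.\tag{8}$$

On this event, evaluating (1) at $\zeta_s$ gives $\operatorname{CVaR}^{\widehat\psi}(Z_s)\ge\operatorname{CVaR}^\psi(Z_s)-Hu/k$. The sampled Bellman operator thus maps $V$ to at least $V-Hu/k$. Iterating gives $\widehat V^*\ge V-H^2u/k$. By Lemma A.5, it remains to bound the probability of (8) from below, uniformly in $\psi$.

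*Part 1.* Since $n\mathbb EY_s\le k$, optimizing $\eta$ in (7) and taking a union bound shows that (8) has probability at least $1/2$ for $u=2\sqrt{k\lambda}+\lambda$.

For the other two bounds, partition $[0,1]^S$ into $n^S$ cubes of side $1/n$. Call a cube *heavy* if it contains $Y=(Y_s)_s$ with probability at least $n^{-S-1}$. The remaining cubes have total probability at most $1/n$. Let $\nu$ be the law of the lower corner of the cube containing $Y$, conditional on that cube being heavy. Its mean satisfies, coordinatewise,

$$\bar y\le\mathbb EY+1/n\le2\beta.$$

Suppose we find $n$ points in the support of $\nu$, with repetition allowed, whose sum is at most $n\bar y+u'$. With probability at least $n^{-n(S+1)}$, the samples fall in the corresponding cubes. In that case, (8) holds with $u=u'+2$.

By Carathéodory's theorem, $n\bar y=\sum_{j=0}^Sa_jy_j$ for support points $y_j$ and weights $a_j\ge0$ summing to $n$. Take $\lfloor a_j\rfloor$ copies of $y_j$, and put $f_j=a_j-\lfloor a_j\rfloor$. There remain $n'=\sum_jf_j\le S$ points to choose. If $n'>0$, we can proceed in either of two ways.

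- Apply the rounding theorem to $f$ and the matrix with columns $(y_j,1)$. The number of selected points differs from $n'$ by at most $C_0\sqrt{S+1}$. Adding or deleting points to correct it gives $u'=2C_0\sqrt{S+1}$.
- Draw the $n'$ points independently. With probability $\eta$, draw from $\nu$, and otherwise choose $y_j$ with probability $f_j/n'$. Their sum has mean at most $(1-\eta)\sum_jf_jy_j+2\eta\beta S$. By (7), some outcome has sum at most $\sum_jf_jy_j+4\eta\beta S+\lambda/\eta$ in every coordinate. Optimizing $\eta$ gives $u'=4\sqrt{\beta S\lambda}+\lambda$.

Taking the smallest of the three values of $u$ proves Part 1.

*Part 2.* Fix $s$. If $\mathbb EY_s=0$, its inequality in (8) holds almost surely with $u=0$. Otherwise, apply Feige's inequality to $Y_s(\theta_i)/\mathbb EY_s$ for $i=2,\ldots,n$. With probability at least $1/13$,

$$\sum_{i=2}^nY_s(\theta_i)<n\,\mathbb EY_s.$$

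Independently, $Y_s(\theta_1)=0$ with probability at least $1/2$. Under a product posterior, these events are independent across states. The algorithm is therefore $(0,26^{-S})$-optimistic, and Lemma A.5 applies.

*Part 3.* The order statistic at $s$ falls below $\zeta_s$ with probability at most

$$\mathbb P\bigl(\operatorname{Bin}(n,\beta)\ge2k\bigr)\le e^{-k/3}\le\frac1{2S}.$$

Since $\zeta_s\ge\operatorname{CVaR}^\psi(Z_s)$, the modified Bellman operator maps $V$ to at least $V$ with probability at least $1/2$. The modified algorithm is therefore $(0,1/2)$-optimistic under every prior, and Lemma A.5 completes the proof. ∎
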